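\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Cluster Separation in the Presence of Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data have missing entries, the distance between two points can be estimated from the coordinates observed in both. Gilbert and Sonthalia built their algorithm {\sc MR-Missing} on this estimate and proved that it keeps points from two Gaussian clusters apart, except with exponentially small probability. Their proof conditions on the number of shared coordinates and combines Hoeffding's inequality with Birg\'e's bound for the non-central $\chi^2$ distribution.

We give a short, self-contained proof that uses neither result. It has no conditioning and no cases, and all it needs from the Gaussian distribution is the second and fourth moments. It gives the same constants on the same range of parameters, and it replaces the sum of the two error terms by their maximum.
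\end{abstract}

\section{Introduction}

Manifold learning methods such as {\sc Isomap}~\cite{Isomap} see a data set only through its pairwise distances. To run them on incomplete data, it is therefore enough to estimate these distances. The algorithm {\sc MR-Missing} of Gilbert and Sonthalia~\cite{GS} compares each pair of points on the coordinates they share, and then raises some of the estimates so as to restore the triangle inequality.

The danger is that the first step creates false neighbors. Take the points $(0,0,0)$ and $(0,5,5)$. If the first loses its second entry and the second loses its third, their estimated distance is zero. The main theorem of~\cite{GS} says that, in a Gaussian model, such a collapse is exponentially unlikely in the dimension.

\subsection{Problem Set Up}
\label{sec:setup}

Let $X\sim\mathcal N(\mu_1\mathbf 1,\frac12 I)$ and $Y\sim\mathcal N(\mu_2\mathbf 1,\frac12 I)$ be independent points of $\mathbb R^n$. Each of their $2n$ entries is observed with probability $p$, independently of the other entries and of the data. Let $Q_k=1$ if $X_k$ and $Y_k$ are both observed, and $Q_k=0$ otherwise. The estimated distance $d_p$ is given by
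\[
  d_p^2=\sum_{k=1}^n Q_k(X_k-Y_k)^2 .
\]
We write $\mu=\mu_1-\mu_2$ and
\[
  q=p^2,\qquad a=1+\mu^2,\qquad b=1+2\mu^2 .
\]
For $0<\epsilon<qa$ and $0<\gamma<q-\epsilon/a$, define
\begin{equation}\label{eq:AB}
  A=2\gamma^2,\qquad
  B=\frac{\big((q-\gamma)a-\epsilon\big)^2}{4(q-\gamma)b}.
\end{equation}
Theorem~1 of~\cite{GS} is the statement that, for all such $\epsilon$ and $\gamma$,
\begin{equation}\label{eq:GS}
  \Pr[d_p^2<\epsilon n]\le e^{-An}+e^{-Bn}.
\end{equation}

\begin{rem}
The printed statement in~\cite{GS} has two slips. It calls $p$ the probability that an entry is missing, and it writes $d_p$ for $d_p^2$. The proof given there is a proof of~\eqref{eq:GS}, and both corrections are necessary. If $p=1$ meant that every entry is missing, we would have $d_p=0$. Also $\E d_p^2=qan$, so $\Pr[d_p<\epsilon n]\to1$ as $n\to\infty$ by Markov's inequality. In both cases the claimed bound tends to zero.
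\end{rem}

\subsection{Previous work}

We describe the only earlier proof of~\eqref{eq:GS} that we know, and then the work closest to our argument.

\medskip
\noindent\textbf{Conditioning on the shared coordinates~\cite{GS}.}
Let $K=\sum_k Q_k$. Gilbert and Sonthalia bound $\Pr[K\le(q-\gamma)n]$ by Hoeffding's inequality~\cite{Hoeffding}, which gives $e^{-An}$. For larger $K$ they condition on its value, reduce to the smallest value by monotonicity, and apply Birg\'e's inequality~\cite{Birge}, which gives $e^{-Bn}$. Written out in full, this takes two separate exponential moment estimates, the second starting from the exact Laplace transform of a non-central $\chi^2$ variable.

\medskip
\noindent\textbf{Lower tails from two moments.}
For i.i.d.\ copies $W_k$ of a variable $W\ge0$ and for $\Delta>0$, Pinelis and Utev~\cite{PU} and later Maurer~\cite{Maurer03} showed that
\[
  \Pr\Big[\sum_{k=1}^n W_k\le n(\E W-\Delta)\Big]
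  \le e^{-n\Delta^2/(2\E W^2)};
\]
see~\cite{Pinelis} for the history and for refinements. This bound is too weak to give~\eqref{eq:GS}, as we check in Section~\ref{sec:compare}. Sharper sub-Gaussian bounds for variables bounded on one side were developed by Bentkus~\cite{Bentkus} and by Fan, Grama and Liu~\cite{FGL}, among others. The usual route to such bounds is a comparison with an extremal two-point distribution, as in Bennett~\cite{Bennett}, followed by an analysis of that distribution.

\medskip
\noindent\textbf{Variance under exponential tilting.}
The second derivative of a log-Laplace transform is a variance under a tilted measure. Bounding this variance is the textbook proof of Hoeffding's lemma~\cite[Lemma~2.2]{BLM}. Maurer~\cite[Sections~4.2 and~5.2]{Maurer12} applies the method to variables bounded on one side. He discards the normalizing constant by Jensen's inequality in one argument, and in another he bounds the variance by the second moment about the endpoint of the range. We borrow from both.

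\subsection{Our approach and contributions}

We treat a coordinate and its mask as a single non-negative variable and apply the tilting method to it once. In effect, we take the second moment about $a/2$, the midpoint between the mean contributions of a missing and of a shared coordinate. This has two benefits.

\begin{itemize}
\item Simplicity: one short lemma, proved below from first principles, does the work of both cited inequalities and of the argument that joins them.
\item Strength: we obtain a single exponential, free of $\gamma$, that is at most the larger term in~\eqref{eq:GS} for every admissible $\gamma$.
\end{itemize}

\begin{rem}
The inequality in our lemma is known. It is a reparametrization of the exponential moment bound in~\cite[Corollary~2.7]{FGL}, as we explain in Section~\ref{sec:compare}. We do not use that result. Our contribution is the direct proof, together with the observation that this one inequality implies~\eqref{eq:GS}.
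\end{rem}

Section~\ref{sec:background} collects the few facts we need and Section~\ref{sec:main} contains the proof. Section~\ref{sec:compare} compares it with the alternatives and is not needed for the proof.

\section{Background}
\label{sec:background}

\subsection{Gaussian Moments}

Each difference $Z=X_k-Y_k$ has distribution $\mathcal N(\mu,1)$, so
\begin{equation}\label{eq:moments}
  \E Z^2=a,\qquad \E Z^4=\mu^4+6\mu^2+3=a^2+2b.
\end{equation}

\subsection{Metric Repair}

The second step of {\sc MR-Missing} is the increase only metric repair of Gilbert and Jain~\cite{GJ}, which adds a non-negative amount to each estimated distance. As observed in~\cite{GS}, a lower bound on $d_p$ therefore survives the repair, and only the first step has to be analyzed.

\section{Separation with missing data}
\label{sec:main}

Consider one term $W=Q_k(X_k-Y_k)^2$ of $d_p^2$. If the squared difference were always equal to its mean $a$, then $W$ would take only the values $0$ and $a$. We would have $W(W-a)=0$, and the usual proof of Hoeffding's lemma would apply with variance bound $a^2/4$. In general $W(W-a)$ does not vanish. However, the weight $e^{-t(W-a)}$ shrinks it where it is positive and magnifies it where it is negative. So the same proof goes through, at the extra cost of $\E[W(W-a)]$.

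\subsection{Theory Result}

\begin{lemma}\label{lem:main}
Let $W\ge0$ have a finite second moment. Let $a$ be any number with $\E W\le a$ and $s:=\E[W(W-a)]\ge0$, and put $v=s+a^2/4$. Then, for all $t\ge0$,
\[
  \E e^{-tW}\le e^{-t\,\E W+vt^2/2}.
\]
\end{lemma}

\begin{proof}
Let $F(t)=\E e^{-t(W-a)}$ for $t\ge0$. By dominated convergence we may differentiate twice under the expectation. Since $e^x\ge1+x$ and $\E W\le a$, we have $F\ge1$. Since $W\ge0$ and $xe^{-tx}\le x$ for every real $x$,
\[
  F''-aF'=\E\big[W(W-a)e^{-t(W-a)}\big]\le s\le sF .
\]
Writing $m=F'/F$, we get
\[
  (\log F)''=F''/F-m^2\le s+am-m^2\le v .
\]
As $F(0)=1$ and $F'(0)=a-\E W$, integrating twice gives $\log F(t)\le t(a-\E W)+vt^2/2$. Now subtract $ta$ from both sides.
\end{proof}

The theorem now follows from Markov's inequality and the expansion of a square.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:setup}, let $0<\epsilon<qa$ and $0<\gamma<q-\epsilon/a$, and let $A,B$ be as in~\eqref{eq:AB}. Then
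\begin{align}
  \Pr[d_p^2\le\epsilon n]
   &\le\exp\Big(-\frac{2n(qa-\epsilon)^2}{a^2+8qb}\Big)\label{eq:first}\\
   &\le\max\{e^{-An},e^{-Bn}\}.\label{eq:second}
\end{align}
In particular, \eqref{eq:GS} holds.
\end{thm}

\begin{proof}
The variable $d_p^2$ is a sum of $n$ independent copies of $W=Q_1(X_1-Y_1)^2$. By~\eqref{eq:moments}, $\E W=qa$ and $\E[W(W-a)]=2qb$, so Lemma~\ref{lem:main} applies with $v=a^2/4+2qb$. Put $\Delta=qa-\epsilon$ and $t=\Delta/v$. Markov's inequality gives
\begin{align*}
  \Pr[d_p^2\le\epsilon n]
  &\le\big(e^{t\epsilon}\,\E e^{-tW}\big)^n\\
  &\le e^{n(-t\Delta+vt^2/2)}=e^{-n\Delta^2/(2v)},
\end{align*}
which is~\eqref{eq:first}.

Next put $\delta=(q-\gamma)a-\epsilon$. Then $\Delta=a\gamma+\delta$ and $0<\delta<(q-\gamma)a$, so $2a\gamma\delta\ge\gamma\delta^2/(q-\gamma)$. Hence
\[
  \Delta^2\ge a^2\gamma^2+\frac{q\,\delta^2}{q-\gamma}
  =\frac{a^2}{2}A+4qbB\ge2v\min\{A,B\},
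\]
which is~\eqref{eq:second}.
\end{proof}

The proof also shows what role each part of the model plays.

\begin{itemize}
\item \emph{The mask and the noise}: they contribute the two summands $a^2/4$ and $2qb$ of $v$. The two terms of~\eqref{eq:GS} come from dividing the deviation $\Delta$ between these summands.
\item \emph{The parameter $\gamma$}: it only selects that division, and it does not appear in~\eqref{eq:first}. Thus there is nothing to tune.
\item \emph{The Gaussian distribution}: it enters only through~\eqref{eq:moments}. The same proof works whenever the differences $X_k-Y_k$ are i.i.d.\ copies of a variable $Z$ with $0<\mathrm{Var}(Z^2)<\infty$, with $a=\E Z^2$ and $b=\frac12\mathrm{Var}(Z^2)$.
\end{itemize}

\section{Comparisons}
\label{sec:compare}

\subsection{Hoeffding's Inequality}

Inequality~\eqref{eq:GS} contains Hoeffding's binomial bound as a limit. Fix $n$ and $0<\rho<q$, take $\epsilon=\rho a$ and $0<\gamma<q-\rho$, and let $\mu\to\infty$. Then $B\to\infty$, and $d_p^2/a$ converges in distribution to the binomial variable $K=\sum_kQ_k$. Letting $\gamma\uparrow q-\rho$ afterwards, we find that~\eqref{eq:GS} implies
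\[
  \Pr[K<\rho n]\le e^{-2(q-\rho)^2n}.
\]
So every self-contained proof of~\eqref{eq:GS} also proves this bound. Our lemma adds just two observations to the textbook proof of it, namely $F\ge1$ and $xe^{-tx}\le x$.

\subsection{Two-Moment Bounds}

The simpler bound of~\cite{PU,Maurer03} cannot replace Lemma~\ref{lem:main}. For $q=1/2$ and $\epsilon=a/4$, its exponential rate is
\[
  \frac{\Delta^2}{2\E W^2}=\frac{a^2}{16(a^2+2b)}<\frac1{16}.
\]
With $\gamma=1/5$ and $\mu$ large, the rate in~\eqref{eq:GS} is $\min\{A,B\}=2/25$, which is larger.

Finally, we relate the lemma to~\cite[Corollary~2.7]{FGL}. For a centered variable $\xi\le u$ with $u>0$ and variance $\tau$, that result gives $\E e^{t\xi}\le e^{Ct^2/2}$ for $t>0$, where $C=\tau$ if $\tau\ge u^2$ and $C=(u+\tau/u)^2/4$ otherwise. For $W=u-\xi$, Lemma~\ref{lem:main} allows $u\le a\le u+\tau/u$ and has $v=\tau+(u-a/2)^2$. The minimum of $v$ over this interval is exactly $C$, so the two statements are equivalent. Leaving $a$ free lets us avoid the two regimes, both in proving the lemma and in applying it.

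\section{Conclusion and Future Work}

The guarantee of Gilbert and Sonthalia follows, in a stronger form, from one differential inequality for a single masked coordinate. The argument uses two moments of the squared difference and the independence of the coordinates.

Two questions lie beyond it. Coordinates of data on a low dimensional manifold are usually strongly dependent, and it would be useful to have an equally short analysis in that setting. Also, like~\cite{GS}, we use nothing about the repair step except that it never lowers a distance. How much accuracy it adds is not addressed here.

\end{document}
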